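# A Short Proof of Harren's Bound for Hypercube Knapsack Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypercube knapsack problem, a most profitable selection of $d$-dimensional cubes has to be placed axis-parallel in the unit cube. Harren gave a polynomial time $(\frac{2^d+1}{2^d}+\varepsilon)$-approximation for every fixed $d\ge2$ and $\varepsilon>0$. We give a short, self-contained proof of this theorem, without the term $\varepsilon$. It needs neither strip packing nor linear programming. Better ratios are known, and our contribution is the simplicity of the proof.

## 1 Introduction

The knapsack problem turns into a geometric question when the selected items also have to be arranged in space. We consider the *$d$-dimensional orthogonal knapsack problem for hypercubes* (hypercube OKP-$d$).

An instance is a list $I$ of $n$ cubes in $\mathbb R^d$ with positive rational side lengths and profits. A selection $X\subseteq I$ is *feasible* if its items can be placed axis-parallel in the bin $[0,1]^d$ with disjoint interiors. We look for a feasible selection of maximal profit, together with its packing.

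Harren [7] proved that, for fixed $d\ge 2$ and $\varepsilon>0$, the ratio $\frac{2^d+1}{2^d}+\varepsilon$ can be achieved in polynomial time. Most of his proof concerns the case in which one item nearly fills the bin. For this case he develops an asymptotic approximation scheme for $d$-dimensional strip packing, based on the linear program of Kenyon and Rémila [11]. On top of it he builds a scheme for knapsack packing with large resources, following Fishkin et al. [6]. Repeated shifting arguments then move the large item into a corner and reshape the space around it.

**Our Contribution.** We prove the ratio $\frac{2^d+1}{2^d}$ for every fixed $d\ge2$ by elementary means. Apart from enumeration, the algorithm calls a single subroutine. It works on identical bins and competes with every solution that leaves a constant volume per bin empty. Two geometric observations provide this empty volume.

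- If one item nearly fills the bin, the two gaps at its opposite facets always add up to the same thickness. Gluing them together gives many identical flat bins, wherever the item lies. The items that are cut in this process have little volume. They go into a few extra bins, and we keep the most profitable bins. This replaces strip packing, packing with large resources and the shifting arguments.
- Otherwise no item comes close to two corners of the bin, so fewer than $2^d$ large items leave a corner free. This replaces the convexity analysis in [7].

**Related Problems and Results.** For squares, Jansen and Solis-Oba [10] found a polynomial time approximation scheme (PTAS), and Heydrich and Wiese [8] an efficient one. Jansen, Khan, Lira and Sreenivas [9] obtained a PTAS in every fixed dimension. Their result is stronger than ours, but it rests on a recursive structure theorem and on strip packing over non-rectangular bases. The near-linear time scheme of Buchem, Deuker and Wiese [4] starts from the same structure theorem.

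We keep Harren's distinction of cases and his idea of giving up the cheapest large item. Our subroutine is assembled from known techniques, and for one bin it is essentially known, see [7, Lemma 4] and [9, Section 1]. It uses linear grouping [5] and a separation of sizes, as in the hypercube bin packing scheme of Bansal et al. [3]. Merging small items into large ones is familiar from scheduling [2]. Opening extra bins and keeping the best ones is familiar from the multiple knapsack problem [12]. Free grid cells were used for packing circles by Miyazawa et al. [14], and free corners for packing spheres by Acharya et al. [1]. Everything we need is proved below.

**Presentation of the Paper.** Section 2 contains two classical facts on packing cubes. Section 3 develops the subroutine, and Section 4 derives the approximation algorithm. Section 5 closes with an open question.

## 2 Notations and Preliminaries

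The dimension $d\ge 2$ is a constant. We use the same symbol for an item and its side length. For a set $X$ of items, $p(X)$ and $\mathrm{Vol}(X)$ denote its total profit and volume. Two objects *overlap* if their interiors meet.

**Constant Packing** (see [3]). Suppose that some cubes fit into a cuboid $\prod_j[0,b_j]$, and take a packing that minimizes the sum of all coordinates. In each direction, every cube starts at $0$ or where another cube ends, since it could be moved otherwise. Hence every coordinate is the sum of a subset of the side lengths. For a constant number of cubes we can try all such coordinates, and so find a packing whenever one exists.

The first part of the next lemma is due to Meir and Moser [13].

**Lemma 1 (Bundles).** *Let $0<\delta<g$, and consider a list of items of side at most $\delta$.*

1. *If the items other than a largest one have total volume at most $(g-\delta)^d$, then the whole list fits into a cube of side $g$.*
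2. *The list can be cut into consecutive runs, called bundles, such that each bundle fits into a cube of side $g$ and each bundle but the last has volume more than $(g-\delta)^d$.*

*The packings can be found in polynomial time.*

*Proof.* We prove Part 1 by induction on the dimension, the one-dimensional case being clear. Sort the items by non-increasing size and form layers. A layer starts with the next item and takes further items as long as the bases of these further items have total $(d-1)$-volume at most $(g-\delta)^{d-1}$. By induction, the bases of each layer fit into $[0,g]^{d-1}$.

Let $h_1,\dots,h_k$ be the first items of the layers. For $i<k$, the items after $h_i$, up to and including $h_{i+1}$, have total volume more than $h_{i+1}(g-\delta)^{d-1}$. Summing over $i$ gives $h_2+\dots+h_k\le g-\delta$. So the layers have total height at most $g$.

For Part 2, close a bundle as soon as its volume exceeds $(g-\delta)^d$. Without its last item, and hence also without a largest item, it has volume at most $(g-\delta)^d$. Thus Part 1 applies. ∎

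## 3 A Tool for Packing with Empty Space

In this section the input consists of a list $I$ of items, a cuboid $B\subseteq[0,1]^d$ and an integer $m\ge1$ written in binary. The bins are copies of $B$. We first treat instances without small items.

**Lemma 2 (Large Items).** *Fix $\gamma,\delta>0$ and suppose that all items have side at least $\delta$. In polynomial time we can pack into at most $(1+\gamma)m$ bins a selection whose profit is at least $p(X)$ for every $X\subseteq I$ that fits into $m$ bins.*

*Proof.* Sort $I$ by non-increasing size, and let $x_1,\dots,x_N$ be the items of $X$ in this order. Put $h=\lceil\gamma m\rceil$ and call $x_1,x_{h+1},x_{2h+1},\dots$ the *leaders*. As $N\le m/\delta^d$, there are at most $\lceil 1/(\gamma\delta^d)\rceil$ leaders. We may therefore enumerate all choices of $N$ and the leaders. Consider the correct choice.

Each leader starts a segment of $I$, which ends just before the next leader or at the end of the list. We know how many items of $X$ lie in each segment. Select that many most profitable items of the segment. This gives items $y_1,\dots,y_N$ of total profit at least $p(X)$, where $y_i$ lies in the segment of $x_i$.

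Round each $y_i$ up to the size of its leader. For $i\ge h$, the rounded item $y_i$ fits into the place of $x_{i-h+1}$. Each of the at most $h-1$ remaining items has rounded size $x_1$ and fits into a bin of its own. So the rounded items fit into $m+h-1\le(1+\gamma)m$ bins.

We can find such a packing. There are constantly many rounded sizes and at most $\delta^{-d}$ items per bin. Hence there are constantly many possible contents of a bin, and constant packing lists them. We try all ways of using each content between $0$ and $n$ times. Over all choices, we return the most profitable packing that uses at most $(1+\gamma)m$ bins. ∎

If some space is empty, small items can be turned into large ones at no loss.

**Theorem 1.** *Fix $\gamma\in(0,1)$. For items of arbitrary sizes, we can pack in polynomial time into at most $(1+\gamma)m$ bins a selection whose profit is at least $p(X)$ for every $X\subseteq I$ that fits into $m$ bins and leaves a total volume of at least $\gamma m$ empty.*

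*Proof.* Let $\beta=\gamma/3^{d+1}$ and $r=\lceil\beta^{-d-1}\rceil$. For each $g\in\{\beta,\beta^3,\dots,\beta^{2r-1}\}$ we do the following. Call an item *small* if its side is at most $\beta g$. Sort the small items by non-increasing profit per volume and bundle them by Lemma 1 with $\delta=\beta g$. Replace each bundle by one item of side $g$ that carries the profit of the bundle. Apply Lemma 2 to the new instance and put the bundles back in. We return the best of these $r$ packings.

Fix a packing of a set $X$ as in the statement. It suffices to show that, for some $g$, the new instance has a selection of profit at least $p(X)$ that fits into $m$ bins.

The $r$ intervals $(\beta g,g/\beta]$ are disjoint and $\mathrm{Vol}(X)\le m$. So we can choose $g$ such that the items of $X$ with side in $(\beta g,g/\beta]$ have total volume at most $\beta^{d+1}m$. Let $S$ be the set of small items of $X$, and let $L=X\setminus S$. An item $a\in L$ satisfies $(a+2g)^d\le(3/\beta)^da^d$ if $a\le g/\beta$, and $(a+2g)^d\le(1+2\beta)^da^d\le(1+3^d\beta)a^d$ otherwise. Thus
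$$\sum_{a\in L}(a+2g)^d\le \mathrm{Vol}(L)+2\cdot3^d\beta m .$$

Lay a grid of mesh $g$ over each bin. Call a cell *free* if it lies inside its bin and overlaps no item of $L$, and let $k$ be the total number of free cells. The cells that stick out of a bin cover a volume of at most $dg\le d\beta$ of it. The cells that overlap an item $a$ lie in a cube of side $a+2g$. Using $kg^d\le m$ and $2d\le 3^d$, we get
$$
\begin{aligned}
k(g-\beta g)^d&\ge kg^d-d\beta m\\
&\ge m\,\mathrm{Vol}(B)-\mathrm{Vol}(L)-(2d+2\cdot3^d)\beta m\\
&\ge m\,\mathrm{Vol}(B)-\mathrm{Vol}(L)-\gamma m\;\ge\;\mathrm{Vol}(S).
\end{aligned}
$$

Keep $L$ in place and put the first $k$ bundles, or all if there are fewer, into the free cells. These bundles contain all small items or have volume at least $\mathrm{Vol}(S)$. They consist of the small items with the highest profit per volume, so in both cases their profit is at least $p(S)$. ∎

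Note that for $m=1$ the packing of Theorem 1 uses a single bin.

## 4 Hypercube Knapsack Packing

Let $\rho=\frac{2^d}{2^d+1}$ and $\lambda=2^{-d}/3$, so that $1+3\lambda=1/\rho$. Let $M\ge1/\lambda$ be an integer that depends only on $d$ and is large enough for Lemma 3 below. Put
$$\eta=\frac1{10(M^2+1)} .$$
An item $a\le 1$ is *very large* if $a\ge1-10\eta$, or equivalently, if $a\ge M^2(1-a)$.

**Outline.** If an optimal solution contains a very large item, we apply Theorem 1 to many flat bins that surround this item. If it does not, then a fraction $\rho$ of its profit is carried either by at most $2^d$ items, which we enumerate, or by a set that leaves a constant volume empty, to which Theorem 1 applies with one bin.

**Plates.** For a very large item $a<1$, let
$$t=1-a,\qquad q=\Big\lfloor\frac{a}{Mt}\Big\rfloor,\qquad m=dq^{d-1}.$$
Then $m\ge q\ge M$. A *plate* is a cuboid of size $t\times Mt\times\dots\times Mt$. Its orientation does not matter, because the items are cubes.

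**Lemma 3 (Plates).** *If $M$ is large enough in terms of $d$, the following holds for every very large item $a<1$.*

1. *The item $a$ and $m$ plates fit together into the unit cube.*
2. *If $X$ is feasible and $a\in X$, then $X\setminus\{a\}$ fits into $m+\lfloor\lambda m\rfloor$ plates.*

*Proof.* Scale all lengths by $1/t$ and let $s=a/t$. The bin becomes $[0,s+1]^d$, and the item $a$ occupies a cube $C=\prod_j[z_j,z_j+s]$ with $0\le z_j\le1$.

For each direction $j$, choose $q^{d-1}$ cubes of dimension $d-1$ and side $M$, arranged as a grid on a facet of $C$ orthogonal to $j$. Extend each of them in direction $j$ to a *column* through the whole bin. This gives $m$ columns. Outside $C$, a column consists of two *ends* of thickness $z_j$ and $1-z_j$. Pushed together, they form a plate.

Different ends do not overlap. Indeed, at an interior point of an end in direction $j$, the $j$th coordinate is the only one outside the range of $C$. Choosing $z_1=\dots=z_d=0$ proves Part 1.

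For Part 2, let $C$ be the position of $a$ in a packing of $X$. Every other item is separated from $C$ in some direction and so has side at most $1$. An item that lies inside a column lies in one of its ends. Hence all such items fit into $m$ plates. Let $E$ be the set of the remaining items of $X\setminus\{a\}$.

The *core* of a column consists of those points of its ends that have distance at least $1$ from its side walls. It has volume $(M-2)^{d-1}$. An item of side at most $1$ that overlaps the core lies inside the column. So the items of $E$ overlap neither $C$ nor any core. Since $s+1\le qM+M+1\le q(M+2)$, the volume outside $C$ is at most $d(s+1)^{d-1}\le m(M+2)^{d-1}$. Therefore
$$\mathrm{Vol}(E)\le m\big((M+2)^{d-1}-(M-2)^{d-1}\big)=O(mM^{d-2}),$$
where the hidden constants, here and below, depend only on $d$.

Give each item of $E$ with side above $\frac12$ a cube of side $1$ of its own. Bundle the others by Lemma 1 with $\delta=\frac12$ and $g=1$. In total this takes at most $2^d\,\mathrm{Vol}(E)+1$ cubes of side $1$. A plate holds $M^{d-1}$ of them and $m\ge M$, so $E$ fits into $O(m/M)$ further plates. For large $M$ this number is at most $\lambda m$. ∎

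**Lemma 4 (A Very Large Item).** *Given a very large item $a$, we can find in polynomial time a packing into the unit cube whose profit is at least $\rho\,p(X)$ for every feasible $X$ with $a\in X$.*

*Proof.* If $a=1$, then $X=\{a\}$ and we pack $a$ alone. Otherwise let $e=\lfloor\lambda m\rfloor\ge\lambda m/2$ and $m'=m+2e\le2m$. By Lemma 3, the set $X\setminus\{a\}$ fits into $m'$ plates of which $e$ stay empty.

Scale the plates and the items such that a plate becomes $B=[0,\frac1M]\times[0,1]^{d-1}$. The empty volume is then at least $e/M\ge\gamma m'$ for the constant $\gamma=\lambda/(4M)$. Theorem 1, applied to $I\setminus\{a\}$ and $m'$ copies of $B$, packs a profit of at least $p(X\setminus\{a\})$ into at most
$$(1+\gamma)m'\le m+2\lambda m+2\gamma m\le(1+3\lambda)m=m/\rho$$
plates. Keep the $m$ most profitable ones, or all if there are fewer. They carry at least a fraction $\rho$ of this profit, and we place them next to $a$ by Part 1 of Lemma 3. Although $m$ may be huge, at most $n$ plates are nonempty and have to be placed. ∎

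**Lemma 5 (No Very Large Item).** *Every feasible set $X$ without a very large item has a subset $X'$ with $p(X')\ge\rho\,p(X)$ such that $|X'|\le2^d$ or $\mathrm{Vol}(X')\le1-\eta^d$.*

*Proof.* Let $T$ consist of the $2^d$ largest items of $X$, or of all items if there are fewer. If $p(T)\ge\rho\,p(X)$, take $X'=T$. Otherwise $|T|=2^d$, and the cheapest item of $T$ has profit less than $2^{-d}\rho\,p(X)=(1-\rho)\,p(X)$. If its side is at least $\eta$, we delete it and are done.

In the remaining case, fewer than $2^d$ items of $X$ have side at least $\eta$. Fix a packing of $X$ and consider the $2^d$ cubes of side $5\eta$ in the corners of the bin. Any two of them are $1-10\eta$ apart in some direction, so no item overlaps two of them. Hence some corner cube is overlapped only by items of side less than $\eta$.

Divide this corner cube into $5^d$ cells of side $\eta$, indexed by $\{1,\dots,5\}^d$, and consider the $3^d$ cells whose indices are all odd. Any two of them are at least $\eta$ apart in some direction, so again no item overlaps two of them. Thus we can empty one of these cells by deleting items of total profit at most $3^{-d}p(X)\le(1-\rho)\,p(X)$. ∎

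Algorithm 1 puts the cases together.

> 1. Try all sets of at most $2^d$ items by constant packing.
> 2. Apply Theorem 1 with $B=[0,1]^d$, $m=1$ and $\gamma=\eta^d$.
> 3. Apply Lemma 4 to every very large item.
> 4. Return the most profitable packing found.
>
> **Algorithm 1:** Approximation algorithm for hypercube OKP-$d$

**Theorem 2.** *For every fixed $d\ge2$, Algorithm 1 runs in polynomial time and approximates hypercube OKP-$d$ within the ratio $\frac{2^d+1}{2^d}$. In particular, the ratio for squares is $\frac54$.*

*Proof.* Each step takes polynomial time and produces only packings into the unit cube. Let $X$ be an optimal selection. If $X$ contains a very large item, Step 3 finds a profit of at least $\rho\,p(X)$. Otherwise take $X'$ from Lemma 5. Step 1 or Step 2 finds a profit of at least $p(X')\ge\rho\,p(X)$. ∎

## 5 Conclusion and Future Work

We obtained Harren's bound from one subroutine for identical bins, a volume estimate and two pigeonhole arguments in the corners of the bin. We made no attempt to optimize the running time, whose exponent grows rapidly with $d$.

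The loss in Lemma 4 can be made arbitrarily small by decreasing $\lambda$, so the ratio is determined by Lemma 5 alone. Going below it requires control of the thin gaps between several large items, which our argument does not provide. It would be interesting to know whether these gaps can also be glued into a few kinds of identical bins, and whether this gives a comparably short proof of the PTAS of [9].
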